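# Convergence of a convex relaxation method for rank constraints under rankwise or Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Pan proposed a convex relaxation method for minimizing a convex function over linearly constrained positive semidefinite matrices of rank at most $r$. Their analysis assumes that the iterates and the multipliers stay bounded. We modify the method and remove this assumption for problems with a known feasible point and a bounded level set. All accumulation points are then feasible. Suppose further that the data are semialgebraic and that one of two error bounds holds throughout the feasible set: a Lipschitz bound for every rank up to $r$, or a Hölder bound of exponent $\gamma>1/2$ for the factorized constraints. With one parameter matched to the exponent, the whole sequence converges at an explicit rate. Its limit satisfies a first-order optimality condition, and is Bouligand stationary if its rank is $r$. Unless P = NP, no polynomial-time algorithm finds an approximate stationary point when the Lipschitz bound is assumed only for the rank $r$, or when $\gamma=1/2$.

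**Key Words:** rank constraint; convex relaxation; error bound; Łojasiewicz inequality; nearest low-rank correlation matrix

## 1 Introduction

Let $\Omega\subseteq\mathbb S^n_+$ be closed and convex, let $f:\mathbb S^n\to\mathbb R$ be convex and possibly nonsmooth, and let $1\le r<n$. We study the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in\Omega,\ \ \operatorname{rank}(X)\le r. \tag{1}$$

The principal case is

$$\Omega=\{X\succeq0:\ \mathcal AX\in b+\mathcal Q\},\qquad \mathcal Q=\{0\}^{m_1}\times\mathbb R^{m_2}_+, \tag{2}$$

with $\mathcal A$ linear. Following Li and Qi [2], problem (1) can then be written as

$$\min_{X,U}\ f(X)\quad\text{s.t.}\quad X\in\Omega,\ \ \langle X,I-U\rangle=0,\ \ \operatorname{tr}U=r,\ \ 0\preceq U\preceq I. \tag{3}$$

Bi and Pan [1] replace the rank constraint by a single linear constraint, reweighted at each iteration through an approximation of the rank function. Their main result [1, Theorem 3.1] asserts that limit points give KKT points of (3), provided that the primal and dual iterates are bounded. This hypothesis concerns the run and not the problem. Example 3.1 below shows that the method can stall without it, and that the stated conclusion can fail at a limit of rank less than $r$ even with it.

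Other methods that linearize the sum of the trailing eigenvalues appear in [2, 3, 4]. General guarantees for (1) have relied on constraint qualifications. Penalty decomposition [5] uses Robinson's condition, and penalized relaxations for $r=1$ [6] use linear independence. The augmented Lagrangian methods of [7, 8] give M-stationarity of feasible accumulation points under AM-regularity.

The closest results we know are [9, 10], which bound the multipliers of an augmented Lagrangian method along convergent subsequences under a Lipschitz error bound. Applied to (1) through the factorization $X=RR^T$, they require this bound for the constraints on $R$. Error bounds in the variable $X$ were studied in [11, 12], where they yield exact penalties.

In this paper, we keep the form of the subproblem in [1], a convex program over $\Omega$ with one extra linear constraint. We change the trailing weights, the right-hand side and the parameter update, and we add a proximal term and a restart. Our standing hypothesis is the following.

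**Assumption (A):** a feasible point $X^0$ of (1) is known, and $\{X\in\Omega: f(X)\le f(X^0)\}$ is bounded.

We prove four results.

- All accumulation points are feasible. Consider an accumulation point of the iterates at which the approximation parameter is reduced. For a suitable parameter $\alpha$, it satisfies a first-order condition if a rankwise Lipschitz bound (E1), or a Hölder bound (E2) with exponent $\gamma>1/2$, holds there (Theorem 3.1). Neither bound requires a Lipschitz error bound for the factorized constraints.
- If the data are semialgebraic and such bounds hold at all feasible points of a level set, the whole sequence converges for $\alpha\le2\gamma-1$, with finite length and an explicit rate (Theorem 3.2). Here $\gamma=1$ for (E1).
- If one of the bounds holds globally, $O(\delta^{-2\gamma/(2\gamma-1)})$ inexactly solved convex programs give a $\delta$-stationary point (Proposition 3.1).
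- Finding such a point is NP-hard if the Lipschitz bound is assumed only for the rank $r$, although this suffices for an exact penalty. It is also NP-hard if $\gamma=1/2$ (Theorem 4.1).

We do not claim Bouligand stationarity at limits of rank less than $r$. For equality constraints satisfying linear independence, other approaches give more at such points [13, 14, 15]. Under (E1) alone, Theorem 4.1 shows that finding a Bouligand stationary point is NP-hard.

Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. Eigenvalues are listed in nonincreasing order, and projectors are orthogonal. We write

$$\tau_j(X)=\sum_{i>j}\lambda_i(X),\qquad \mathcal F_j=\{X\in\Omega:\operatorname{rank}(X)\le j\},\qquad \tau=\tau_r,\qquad \mathcal F=\mathcal F_r,$$

$$\mathcal M=\{R\in\mathbb R^{n\times r}:RR^T\in\Omega\},\qquad g(R)=f(RR^T).$$

By Ky Fan's principle, $\tau_j(X)$ is the minimum of $\langle I-P,X\rangle$ over projectors $P$ of rank $j$. Hence $\tau_j$ is $\sqrt n$-Lipschitz. The distance to the empty set is $+\infty$. The letter $C$ denotes constants that do not depend on the iteration.

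## 2 Error bounds for the rank constraint

We call $X^*\in\mathcal F$ *stationary* if there are $\mu\ge0$ and a projector $U$ of rank $r$ such that $UX^*=X^*$ and

$$f(X)+\mu\langle I-U,X\rangle\ge f(X^*)\qquad\forall X\in\Omega. \tag{4}$$

In case (2), a feasible pair $(X^*,U)$ of (3) is a *KKT pair* if there are $G\in\partial f(X^*)$, $y\in\mathcal Q^*$ and $\mu\ge0$ with

$$S:=G-\mathcal A^*y+\mu(I-U)\succeq0,\qquad \langle S,X^*\rangle=0,\qquad \langle y,\mathcal AX^*-b\rangle=0. \tag{5}$$

The KKT conditions in the variable $U$ then hold with multiplier $\mu X^*$ for $U\preceq I$ and zero multipliers for $U\succeq0$ and $\operatorname{tr}U=r$. If $\Omega$ contains a positive definite matrix, (4) implies (5) by the subdifferential sum rule [16, Theorem 23.8].

A point $X^*\in\mathcal F$ is *Bouligand stationary* if $f'(X^*;D)\ge0$ for every $D$ in the tangent cone to $\mathcal F$ at $X^*$.

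Finally, $\widehat R\in\mathcal M$ is *$\delta$-critical* if it is a local minimizer of $g+\delta\|\cdot-\widehat R\|$ on $\mathcal M$. A matrix $X$ is *$\delta$-stationary* if $\|X-\widehat R\widehat R^T\|\le\delta$ for some $\delta$-critical $\widehat R$.

For a set $\mathcal N\subseteq\mathbb S^n$ and a constant $\kappa\ge1$, consider the following two conditions.

**(E1)** For $j=0,\dots,r$ and all $X\in\Omega\cap\mathcal N$ with $\tau_j(X)\le1/\kappa$,
$$\operatorname{dist}(X,\mathcal F_j)\le\kappa\,\tau_j(X).$$

**(E2)** For all $R\in\mathbb R^{n\times r}$ with $RR^T\in\mathcal N$ and $\operatorname{dist}(RR^T,\Omega)\le1/\kappa$,
$$\operatorname{dist}(R,\mathcal M)\le\kappa\operatorname{dist}(RR^T,\Omega)^\gamma .$$

A condition holds *at* $\bar X\in\mathcal F$ if it holds for some $\kappa$ and some neighborhood $\mathcal N$ of $\bar X$. It holds *globally* if $\mathcal N=\mathbb S^n$. For $\gamma\in(1/2,1]$, we call $\bar X$ *$\gamma$-regular* if (E1) holds at $\bar X$, or (E2) holds at $\bar X$ with exponent $\gamma$.

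Condition (E1) at $\bar X$ is the calmness property of [11, 12], imposed for each rank from $\operatorname{rank}(\bar X)$ to $r$. For smaller ranks it is vacuous once $\mathcal N$ is small and $\kappa$ is large.

In case (2), we write **(E2′)** for (E2) with $\operatorname{dist}(RR^T,\Omega)$ replaced by the residual $\operatorname{dist}(\mathcal A(RR^T)-b,\mathcal Q)$. This residual is at most $\|\mathcal A\|\operatorname{dist}(RR^T,\Omega)$, so (E2′) implies (E2). With $\gamma=1$, (E2′) is the usual error bound for the factorized constraints. It follows from Robinson's condition for these constraints [17], and in particular from linear independence.

The next two examples violate this usual error bound.

**Example 2.1.** Let $r=1$, and let $\Omega$ consist of the entrywise nonnegative $X\succeq0$ with $\operatorname{tr}X\le1$. Each $X\in\Omega$ has a nonnegative leading unit eigenvector $p$, and $\lambda_1(X)pp^T\in\mathcal F$. Also $\|X\|\le\tau_0(X)$. So (E1) holds globally with $\kappa=1$.

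For $R=t(1,-1,0,\dots,0)^T$ with small $t>0$, we have $\operatorname{dist}(R,\mathcal M)=t$ and $\operatorname{dist}(RR^T,\Omega)\le2t^2$. So (E2) fails at $0$ for every $\gamma>1/2$.

**Example 2.2.** Let $r=1$ and $R=(z,x,y,u,v)^T$, and impose the following constraints, which are linear in $RR^T$:
$$z^2=1,\qquad zu=x^2,\qquad zv=u^2,\qquad zy\ge0,\qquad u(y-v)\ge0 .$$
Near $\bar R=(1,0,0,0,0)^T$, the set $\mathcal M$ is given by $(z,u,v)=(1,x^2,x^4)$ and $y\ge x^4$.

Suppose that $R$ is near $\bar R$ and has residual $\xi$. Resetting $(z,u,v)$ to $(1,x^2,x^4)$ moves it by $O(\xi)$. Then $q=(x^4-y)_+$ satisfies $q\le x^4+\xi'$ and $x^2q\le\xi'$ for some $\xi'=O(\xi)$. If $x^4\le\xi'$, then $q\le2\xi'$. Otherwise $q^3\le2x^4q^2\le2\xi'^2$.

Hence (E2′) holds at $\bar R\bar R^T$ with $\gamma=2/3$. No larger exponent works, since $(1,x,0,x^2,x^4)^T$ has residual $x^6$ and distance at least $x^4/\sqrt2$ from $\mathcal M$.

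The iterates of our method will lie in the closed convex set
$$\mathcal B=\{X\succeq0:\ \operatorname{dist}(X,\Omega)\le1,\ f(X)\le f(X^0)+2\}.$$
This set is compact. Otherwise it would contain a ray from $X^0$. The convex functions $f$ and $\operatorname{dist}(\cdot,\Omega)$ would be bounded above on this ray, hence nonincreasing, contrary to Assumption (A).

Let $\mathcal B'=\{X:\operatorname{dist}(X,\mathcal B)\le1\}$. Fix $L,\Gamma\ge1$ such that $f$ is $L$-Lipschitz on $\mathcal B'$ and $\operatorname{tr}X\le\Gamma^2$ on $\mathcal B'$.

**Lemma 2.1** *Let $Z\succeq0$ have rank $j\ge1$, and let $P$ be the projector onto its range. If $Y\succeq0$, $\operatorname{rank}(Y)\le j$ and $\|Y-Z\|\le\lambda_j(Z)/2$, then*
$$\langle I-P,Y\rangle\le\|Y-Z\|^2/\lambda_j(Z).$$
*Moreover, $Y$ has an $n\times j$ factor within $C\|Y-Z\|$ of a fixed factor of $Z$, where $C$ depends only on $Z$.*

**Proof.** In an eigenbasis of $Z$, partition $Y$ with a leading block $Y_{11}$ of order $j$. Then $Y_{11}\succeq\frac12\lambda_j(Z)I$, so the rank bound forces $Y_{22}=Y_{12}^TY_{11}^{-1}Y_{12}$. Therefore
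$$\operatorname{tr}Y_{22}\le2\|Y_{12}\|^2/\lambda_j(Z)\le\|Y-Z\|^2/\lambda_j(Z).$$
The matrix with row blocks $Y_{11}^{1/2}$ and $Y_{12}^TY_{11}^{-1/2}$ is a factor of $Y$. It depends smoothly on $(Y_{11},Y_{12})$, which gives the last assertion. $\square$

The next lemma finds a feasible point that is close to $X$ and has little mass outside the leading eigenspace of $X$. The second property is delicate when $\lambda_r(X)$ is as small as the trailing eigenvalues. This is where the lower ranks in (E1) are used.

**Lemma 2.2** *Let $\bar X$ be $\gamma$-regular and let $K\ge1$. There are $\varrho,\bar\varepsilon,C_0>0$ with the following property. Suppose that $0<\varepsilon\le\bar\varepsilon$, $X\in\mathcal B$, $\|X-\bar X\|\le\varrho$, and*
$$\tau(X)\le K\varepsilon^2,\qquad \operatorname{dist}(X,\Omega)\le K\varepsilon^2 .$$
*Let $X=\sum_i\lambda_ip_ip_i^T$ be a spectral decomposition, and put $U=\sum_{i\le r}p_ip_i^T$. Then some $\widetilde R\in\mathcal M$ satisfies*

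$$\|\widetilde R\widetilde R^T-X\|\le C_0\varepsilon^{2\gamma},\qquad\|(I-U)\widetilde R\|\le\varepsilon/4. \tag{6}$$

**Proof.** Choose $\varrho$ so that $\mathcal N$ contains the closed ball of radius $2\varrho$ about $\bar X$. We take $\bar\varepsilon\le1$ with $K\bar\varepsilon^2\le\varrho$. Put $X_{(j)}=\sum_{i\le j}\lambda_ip_ip_i^T$, so that $\|X-X_{(j)}\|\le\tau_j(X)$.

Suppose first that (E1) holds. Define
$$\kappa_1=4\kappa\sqrt n,\qquad T_r=K,\qquad T_{j-1}=T_j+16\kappa_1^2T_j^2\quad(j=r,\dots,1),$$
and require $\kappa_1T_0\bar\varepsilon^2\le1$. Let $j$ be the smallest index in $\{0,\dots,r\}$ with $\tau_j(X)\le T_j\varepsilon^2$.

The projection $X'$ of $X$ onto $\Omega$ lies in $\mathcal N$, and $\tau_j(X')\le2\sqrt n\,T_j\varepsilon^2\le1/\kappa$. By (E1), some $Y\in\mathcal F_j$ has $\|Y-X'\|\le2\kappa\sqrt n\,T_j\varepsilon^2$. Consequently, both $\|Y-X\|$ and $\|Y-X_{(j)}\|$ are at most $\kappa_1T_j\varepsilon^2$.

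If $j=0$, then $Y=0$. If $j\ge1$, the minimality of $j$ gives
$$\lambda_j=\tau_{j-1}(X)-\tau_j(X)>16\kappa_1^2T_j^2\varepsilon^2 .$$
So Lemma 2.1 applies to $Z=X_{(j)}$, whose range is contained in that of $U$. It yields
$$\langle I-U,Y\rangle\le\kappa_1^2T_j^2\varepsilon^4/\lambda_j\le\varepsilon^2/16 .$$
In both cases, any $n\times r$ factor $\widetilde R$ of $Y$ satisfies (6) with $C_0=\kappa_1T_0$.

Suppose now that (E2) holds, and require $8\kappa K\bar\varepsilon^{2\gamma-1}\le1$. The matrix $R=[\sqrt{\lambda_1}p_1,\dots,\sqrt{\lambda_r}p_r]$ satisfies $(I-U)R=0$, $RR^T\in\mathcal N$ and $\operatorname{dist}(RR^T,\Omega)\le2K\varepsilon^2\le1/\kappa$. Hence some $\widetilde R\in\mathcal M$ has
$$\|\widetilde R-R\|\le2\kappa K\varepsilon^{2\gamma}\le\varepsilon/4 .$$
Since $\|R\|\le\Gamma$, we obtain (6) with $C_0=K+2\kappa K(2\Gamma+1)$. $\square$

## 3 Convex relaxation method

With the approximation $t/(t+\varepsilon)$, the method of [1] sets $\varepsilon_k=\rho^k\varepsilon_0$. It obtains $X^{k+1}$ by minimizing $f$ over $\Omega$ subject to $\langle(X^k+\varepsilon_kI)^{-1},X\rangle=r$. The following example shows that some modification is necessary.

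**Example 3.1.** Let $\Omega=\mathbb S^2_+$ (so $\mathcal A=0$ and $b=0$), $r=1$, $X^0=0$ and $f(X)=\frac12\|X-H\|^2$. Both (E1) and (E2) hold globally.

(a) Let $H=\operatorname{Diag}(1,0)$ and $x:=\sum_k\varepsilon_k<1$. If $X^k=\operatorname{Diag}(x_k,0)$, the constraint forces $X_{11}\le x_k+\varepsilon_k$, and so $X^{k+1}=\operatorname{Diag}(x_k+\varepsilon_k,0)$. The limit $X^*=\operatorname{Diag}(x,0)$ has $\langle\nabla f(X^*),X^*\rangle=x(x-1)\ne0$. Hence (5) fails.

(b) Let $H=I$. Then $X^k=x_kI$ with $x_{k+1}=(x_k+\varepsilon_k)/2$, so $X^k\to0$. The multiplier of the cone constraint is $0$, and that of the linear constraint is $(x_{k+1}-1)(x_k+\varepsilon_k)$. Both are bounded. Yet no rank-one projector $U$ satisfies $-I+\mu(I-U)\succeq0$, so the conclusion of [1, Theorem 3.1] fails.

We now describe the modified method. Fix a weight function $w$ with
$$0\le w(\varepsilon,t)\le1/\varepsilon,\qquad t\,w(\varepsilon,t)\le1\qquad(\varepsilon>0,\ t\ge0).$$
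Both families in [1] qualify, namely $t^{p-1}/(t^p+\varepsilon^p)$ for $p\ge1$ and $(t^p+\varepsilon^p)^{-1/p}$ for $p>0$. Given $X^k=\sum_i\lambda_ip_ip_i^T$, put
$$U_k=\sum_{i\le r}p_ip_i^T,\qquad W_k'=\sum_{i\le r}w(\varepsilon_k,\lambda_i)p_ip_i^T,\qquad W_k=W_k'+\varepsilon_k^{-2}(I-U_k).$$
The $k$th subproblem is

$$v_k=\min\Big\{h_k(X):=f(X)+\tfrac12\varepsilon_k^{\alpha-1}\|X-X^k\|^2\ :\ X\in\Omega,\ \langle W_k,X\rangle\le r+\tfrac12\Big\}, \tag{7}$$

where $v_k=+\infty$ if it is infeasible.

**Algorithm 3.1** *(Convex relaxation method for (1))*

**(S.0)** Take $X^0$ from Assumption (A). Choose $\varepsilon_0,\alpha\in(0,1]$ and $\rho\in(0,1)$. Set $k:=0$.

**(S.1)** Form $W_k$ from a spectral decomposition of $X^k$.

**(S.2)** Find $X^{k+1}\succeq0$ such that
$$\operatorname{dist}(X^{k+1},\Omega)\le\varepsilon_k^2,\qquad\langle W_k,X^{k+1}\rangle\le r+1,$$
$$h_k(X^{k+1})\le\min\{v_k,\,f(X^0)+1\}+\varepsilon_k^{1+\alpha}.$$
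If $v_k>f(X^0)+1$, one may instead *restart* by setting $X^{k+1}:=X^0$.

**(S.3)** If there was no restart and $f(X^{k+1})\le f(X^k)-\varepsilon_k^{1+\alpha}$, call $k$ *serious* and set $\varepsilon_{k+1}:=\varepsilon_k$. Otherwise call $k$ *null* and set $\varepsilon_{k+1}:=\rho\varepsilon_k$. Increase $k$ by one and return to (S.1).

Step (S.2) can always be carried out, because the minimizer of (7) qualifies whenever a restart is not allowed. The terms serious and null are borrowed from bundle methods. We write $\eta_i=\rho^i\varepsilon_0$ and call the iterations with $\varepsilon_k=\eta_i$ the $i$th *stage*. From now on, $K=(r+1)/\rho^2$.

**Lemma 3.1** *For every $k$, we have $X^k\in\mathcal B$, $\tau(X^k)\le K\varepsilon_k^2$ and $\operatorname{dist}(X^k,\Omega)\le K\varepsilon_k^2$. Stage $i$ has at most $1+2L\Gamma^2\eta_i^{-1-\alpha}$ iterations. If $k$ is null, then*

$$v_k\ge f(X^k)-K\varepsilon_k^{1+\alpha}. \tag{8}$$

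**Proof.** The first assertions are clear when $X^k=X^0$. Otherwise they follow from (S.2), from $\varepsilon_{k-1}\le\varepsilon_k/\rho$, and from
$$\tau(X^k)\le\langle I-U_{k-1},X^k\rangle\le\varepsilon_{k-1}^2\langle W_{k-1},X^k\rangle\le(r+1)\varepsilon_{k-1}^2 .$$
The bound on a stage holds because $f$ varies by at most $2L\Gamma^2$ on $\mathcal B$.

If $k$ is null without a restart, then
$$f(X^k)-\varepsilon_k^{1+\alpha}<f(X^{k+1})\le v_k+\varepsilon_k^{1+\alpha}.$$
If $k$ is a restart, then $v_k>f(X^0)+1$, whereas every iterate satisfies $f(X^k)\le f(X^0)+1+\rho^{-2}\varepsilon_k^{1+\alpha}$. Both cases give (8). $\square$

The next lemma shows that (7) does at least as well, up to a small error, as an exact trust-region step on the nonconvex set $\mathcal M$. Part (c) uses the usual finite-dimensional proof of Ekeland's principle.

**Lemma 3.2** *Let $\bar X$ be $\gamma$-regular, and put $a=\min\{\alpha,2\gamma-1\}$. There are $\varrho,\bar\varepsilon,c>0$ and $C_1,C_2\ge K$ with the following property. Whenever $\|X^k-\bar X\|\le\varrho$ and $\varepsilon:=\varepsilon_k\le\bar\varepsilon$, there is $\widetilde R_k\in\mathcal M$, with $Y^k:=\widetilde R_k\widetilde R_k^T$, such that:*

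**(a)** *$\|Y^k-X^k\|\le\varepsilon$, $\langle W_k,Y^k\rangle\le r+\frac38$, and $v_k\le h_k(Y^k)\le f(X^k)+C_1\varepsilon^{1+a}$.*

**(b)** *If $k$ is null, then $g(R)\ge g(\widetilde R_k)-C_1\varepsilon^{1+a}$ for all $R\in\mathcal M$ with $\|R-\widetilde R_k\|\le c\varepsilon$.*

**(c)** *If $k$ is null, there is a $C_2\varepsilon^a$-critical $\widehat R$ with $\|\widehat R\widehat R^T-X^k\|\le\varepsilon$ and $|g(\widehat R)-f(X^k)|\le2C_1\varepsilon^{1+a}$. In particular, $X^k$ is $C_2\varepsilon^a$-stationary.*

**Proof.** Take $\widetilde R_k$ from Lemma 2.2, which applies by Lemma 3.1. Set
$$c=\frac1{16\sqrt r\,(2\Gamma+1)},\qquad C_1=LC_0+K+1,\qquad C_2=\frac{2C_1}c,$$
and reduce $\bar\varepsilon$ so that $16\sqrt r\,C_0\bar\varepsilon^{2\gamma-1}\le1$.

Let $R\in\mathcal M$ satisfy $\|R-\widetilde R_k\|\le c\varepsilon$. By (6),
$$\|RR^T-X^k\|\le(2\Gamma+1)c\varepsilon+C_0\varepsilon^{2\gamma}\le\frac{\varepsilon}{8\sqrt r},\qquad\|(I-U_k)R\|\le\frac\varepsilon2 .$$
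Since $\langle W_k',X^k\rangle\le r$ and $\|W_k'\|\le\sqrt r/\varepsilon$, we get $\langle W_k,RR^T\rangle\le r+\frac18+\frac14$. So $RR^T$ is feasible for (7), and

$$v_k\le h_k(RR^T)\le g(R)+\varepsilon^{1+\alpha}. \tag{9}$$

Moreover, (6) gives

$$|g(\widetilde R_k)-f(X^k)|\le LC_0\varepsilon^{1+a}. \tag{10}$$

Taking $R=\widetilde R_k$ proves (a). Combining (8), (9) and (10) proves (b).

For (c), let $\widehat R$ minimize $g(R)+C_2\varepsilon^a\|R-\widetilde R_k\|$ over the compact set in (b). Then
$$0\le C_2\varepsilon^a\|\widehat R-\widetilde R_k\|\le g(\widetilde R_k)-g(\widehat R)\le C_1\varepsilon^{1+a}.$$
Thus $\|\widehat R-\widetilde R_k\|\le c\varepsilon/2$, and $\widehat R$ is interior to the ball. By the triangle inequality, it is $C_2\varepsilon^a$-critical. The bound on $g(\widehat R)$ follows from the last display and (10). $\square$

We can now replace [1, Theorem 3.1] by a statement with no hypothesis on multipliers.

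**Theorem 3.1** *Under Assumption (A), let $\{X^k\}$ be generated by Algorithm 3.1.*

**(a)** *The sequence is bounded, infinitely many indices are null, and every accumulation point lies in $\mathcal F$.*

*Let $X^*$ be an accumulation point of $\{X^k: k\text{ null}\}$, and let $s=\operatorname{rank}(X^*)$.*

**(b)** *If $\alpha=1$ and $X^*$ is $1$-regular, then $X^*$ is stationary. If, in addition, $\Omega$ has the form (2) and contains a positive definite matrix, then $(X^*,U)$ is a KKT pair for some projector $U$ of rank $r$.*

**(c)** *If (E2) holds at $X^*$ with $\gamma\in(1/2,1]$, then, for any choice of $\alpha$,*

$$f(Y)\ge f(X^*)-C\|Y-X^*\|^{2\gamma}\qquad\text{for all }Y\in\mathcal F_s\text{ near }X^*. \tag{11}$$

*If $\Omega$ has the form (2) and (E2′) holds at $X^*$ with such an exponent, then $(X^*,U)$ is a KKT pair for some $U$, which need not be a projector when $s<r$.*

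**(d)** *Under the first hypothesis of (b) or of (c), $X^*$ is Bouligand stationary if $s=r$.*

**Proof.** (a) By Lemma 3.1 every stage is finite, so $\varepsilon_k\to0$. The other assertions follow from the same lemma.

In the rest of the proof, $k$ runs through large null indices with $X^k\to X^*$, and we apply Lemma 3.2 at $\bar X=X^*$. After passing to a subsequence, $U_k$ converges to a projector $U^*$ of rank $r$, and $\widetilde R_k$ converges to a factor $R^*$ of $X^*$.

(b) Here $a=1$. Fix $X\in\Omega$ and put $t=(1+8\langle W_k,X\rangle)^{-1}$. By Lemma 3.2(a), the matrix $(1-t)Y^k+tX$ is feasible for (7). By (8) and convexity,
$$f(X^k)-C_1\varepsilon_k^2\le v_k\le(1-t)\big(f(X^k)+C_1\varepsilon_k^2\big)+t\,h_k(X).$$
Hence
$$h_k(X)\ge f(X^k)-2C_1\varepsilon_k^2\big(1+8\langle W_k,X\rangle\big).$$
Since $\varepsilon_k^2W_k\to I-U^*$, passing to the limit with $\mu=16C_1$ gives
$$f(X)+\tfrac12\|X-X^*\|^2+\mu\langle I-U^*,X\rangle\ge f(X^*)\qquad\forall X\in\Omega .$$
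Also $\langle I-U^*,X^*\rangle=\lim\tau(X^k)=0$, so $U^*X^*=X^*$.

Apply the last display to $X^*+u(X-X^*)$ with $u\in(0,1]$. Using the convexity of $f$, dividing by $u$ and letting $u\downarrow0$ yields (4). The KKT assertion follows as noted after (5).

(c) We first prove that

$$g(R_0)\ge g(R^*)-C\|R_0-R^*\|^{2\gamma}\qquad\text{for all }R_0\in\mathcal M\text{ with }\|R_0-R^*\|<\bar d, \tag{12}$$

where $\bar d>0$ is small. The idea is to bisect from $R_0$ towards $\widetilde R_k$ until Lemma 3.2(b) applies.

Put $b_\gamma=8/(1-2^{1-2\gamma})$. Choose $\bar d\le1/2$ with $\kappa b_\gamma\bar d^{2\gamma-1}\le1$, and so small that every $R$ within $5\bar d$ of $R^*$ satisfies $RR^T\in\mathcal N\cap\mathcal B'$ and $\operatorname{dist}(RR^T,\Omega)\le1/\kappa$. For large $k$, both $\|\widetilde R_k-R^*\|$ and $d:=\|R_0-\widetilde R_k\|$ are less than $\bar d$.

Given $R_l\in\mathcal M$, let $Z_l=\frac12(R_l+\widetilde R_k)$, and let $R_{l+1}$ be a point of $\mathcal M$ nearest to $Z_l$. Write $d_l=\|R_l-\widetilde R_k\|$ and $e_l=g(R_l)-g(\widetilde R_k)$. We have
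$$Z_lZ_l^T=\tfrac12\big(R_lR_l^T+Y^k\big)-\tfrac14(R_l-\widetilde R_k)(R_l-\widetilde R_k)^T,$$
and the first term on the right lies in $\Omega$. As long as $d_l\le2d$, condition (E2) therefore gives $\|R_{l+1}-Z_l\|\le\kappa(d_l^2/4)^\gamma\le\min\{\kappa d_l^{2\gamma},\bar d\}$. By the convexity and the Lipschitz continuity of $f$,

$$d_{l+1}\le\tfrac12d_l+\kappa d_l^{2\gamma},\qquad e_{l+1}\le\tfrac12e_l+C_3d_l^{2\gamma},\qquad C_3:=L(1+2\Gamma\kappa). \tag{13}$$

We claim that $d_l\le2^{1-l}d$ for all $l$. This is true for $l=0$. If it holds up to $l$, then
$$\sum_{j\le l}2^{j+1}d_j^{2\gamma}\le b_\gamma d^{2\gamma},$$
and (13) gives $2^{l+1}d_{l+1}\le d+\kappa b_\gamma d^{2\gamma}\le2d$. This proves the claim. The same summation shows that
$$2^le_l\le e_0+C_3b_\gamma d^{2\gamma}\qquad\forall l .$$

Take the least $l\ge0$ with $2^{1-l}d\le c\varepsilon_k$. Then $2^l\le1+4d/(c\varepsilon_k)$, and Lemma 3.2(b) gives $e_l\ge-C_1\varepsilon_k^{1+a}$. Therefore
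$$e_0\ge-C_3b_\gamma d^{2\gamma}-C_1\varepsilon_k^a\,(\varepsilon_k+4d/c).$$
Letting $k\to\infty$ proves (12).

Inequality (11) is trivial if $s=0$. If $s\ge1$, pad the factors from Lemma 2.1 with zero columns and multiply them on the right by a fixed orthogonal matrix. This gives each $Y\in\mathcal F_s$ near $X^*$ a factor within $C\|Y-X^*\|$ of $R^*$. So (12) implies (11).

Now assume (2) and (E2′). Put $\mathcal LD=R^*D^T+D(R^*)^T$. Let $\mathcal K$ be the polyhedral cone of all $D$ with $(\mathcal A\mathcal LD)_i=0$ for the equalities and $(\mathcal A\mathcal LD)_i\ge0$ for the inequalities active at $X^*$.

For $D\in\mathcal K$, the residual at $R^*+tD$ is $O(t^2)$ as $t\downarrow0$. Hence $\mathcal M$ contains points of the form $R^*+tD+O(t^{2\gamma})$. Since $2\gamma>1$, inequality (12) gives $f'(X^*;\mathcal LD)\ge0$.

Thus $D=0$ minimizes the finite convex function $f(X^*+\mathcal LD)$ over $\mathcal K$. The optimality conditions for this linearly constrained problem give $G\in\partial f(X^*)$ and $y\in\mathcal Q^*$ with
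$$(G-\mathcal A^*y)R^*=0,\qquad\langle y,\mathcal AX^*-b\rangle=0 .$$
Let $P$ project onto the range of $X^*$, and set $U=P+\frac{r-s}{n-s}(I-P)$. Then $(X^*,U)$ is feasible for (3), $I-U$ is a positive multiple of $I-P$, and $(G-\mathcal A^*y)P=0$. So (5) holds for large $\mu$.

(d) When $s=r$, inequality (4) and Lemma 2.1 give (11) with $\gamma=1$. In both cases, then, (11) holds on $\mathcal F$ with an exponent $2\gamma>1$. This implies Bouligand stationarity. $\square$

We turn to convergence of the whole sequence. Suppose that $f$ and $\Omega$ are semialgebraic, and let $\bar g$ equal $g$ on $\mathcal M$ and $+\infty$ elsewhere. This function is semialgebraic, has a closed domain, and is continuous on its domain.

For such a function, [18, Theorem 3.1] states that each critical point $\bar R$ has a neighborhood on which
$$|\bar g(R)-\bar g(\bar R)|^\theta\le C\operatorname{dist}(0,\partial\bar g(R))$$
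for some $\theta\in(0,1)$, where $\partial$ is the limiting subdifferential. The same inequality holds near a noncritical point, because the right-hand side is bounded away from zero there.

By the sum rule, a $\delta$-critical $\widehat R$ satisfies $\operatorname{dist}(0,\partial\bar g(\widehat R))\le\delta$. Cover the compact set $\{R\in\mathcal M:RR^T\in\mathcal B'\}$ by finitely many of the above neighborhoods. This gives a finite set $V\subset\mathbb R$ and an exponent $\theta\in[1/2,1)$ such that

$$\operatorname{dist}(g(\widehat R),V)\le C\delta^{1/\theta}\qquad\text{for every }\delta\text{-critical }\widehat R\text{ with }\widehat R\widehat R^T\in\mathcal B'. \tag{14}$$

Deriving finite length and rates from this kind of inequality is a standard technique for descent methods [19]. Our iterates are neither feasible nor monotone, so we apply it only once per stage.

**Theorem 3.2** *Suppose that Assumption (A) holds, $f$ and $\Omega$ are semialgebraic, every point of $\mathcal F\cap\mathcal B$ is $\gamma$-regular, and $\alpha\le2\gamma-1$. Then Algorithm 3.1 restarts only finitely often, $\sum_k\|X^{k+1}-X^k\|<\infty$, and $X^k$ converges to a point $X^*\in\mathcal F$.*

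*Let $\beta=\alpha(1-\theta)/\theta\in(0,1]$, with $\theta$ as in (14). If $\beta=1$, the convergence is R-linear. If $\beta<1$, then*
$$\|X^k-X^*\|=O\big(k^{-\beta/(1-\beta)}\big).$$

**Proof.** Here $a=\alpha$. Cover $\mathcal F\cap\mathcal B$ by finitely many open balls from Lemma 3.2. By Theorem 3.1(a), parts (a) and (c) of that lemma hold with uniform constants for all large $k$, and we consider only such $k$.

Put $\Delta_k=f(X^k)-f(X^{k+1})$. If $k$ is not a restart, then (S.2) and Lemma 3.2(a) give

$$\tfrac12\varepsilon_k^{\alpha-1}\|X^{k+1}-X^k\|^2\le\Delta_k+(C_1+1)\varepsilon_k^{1+\alpha}. \tag{15}$$

So $f$ decreases at serious steps, and it increases by at most $(C_1+1)\varepsilon_k^{1+\alpha}$ at a null step that is not a restart.

Suppose that $k'<k$ are consecutive restarts. Each stage has only one null step, so Lemma 3.2(a) yields
$$v_k\le f(X^0)+(C_1+1)\sum_{i\ge1}(\rho^i\varepsilon_{k'})^{1+\alpha}.$$
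For large $k'$ this is at most $f(X^0)+1$, which rules out the restart at $k$. Hence there are finitely many restarts.

Let $k_i$ be the null index of stage $i$, and put $f_i=f(X^{k_i})$. For large $i$,
$$f_{i+1}\le f(X^{k_i+1})\le f_i+(C_1+1)\eta_i^{1+\alpha}.$$
The sequence $\{f_i\}$ is bounded below and these increases are summable, so it converges to some $f^*$.

Since $\alpha/\theta\le2\alpha\le1+\alpha$, Lemma 3.2(c) and (14) give $\operatorname{dist}(f_i,V)\le C\eta_i^{\alpha/\theta}$. As $V$ is finite, we have $f^*\in V$ and $|f_i-f^*|\le C\eta_i^{\alpha/\theta}$ for large $i$. Therefore

$$\sum_{k_{i-1}<k<k_i}\Delta_k=f(X^{k_{i-1}+1})-f_i\le C\eta_i^{\alpha/\theta}=C\eta_i^{\alpha+\beta}. \tag{16}$$

At a serious step of stage $i$ we have $\Delta_k\ge\eta_i^{1+\alpha}$, so (15) gives
$$\|X^{k+1}-X^k\|^2\le C\eta_i^{1-\alpha}\Delta_k\le C\eta_i^{-2\alpha}\Delta_k^2 .$$
At the null step we have $\Delta_k<\eta_i^{1+\alpha}$, so (15) gives $\|X^{k+1}-X^k\|\le C\eta_i$.

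By (16), the steps of stage $i$ have total length at most $C\eta_i^\beta$, and there are at most $1+C\eta_i^{\beta-1}$ of them. Summing the lengths proves finite length and $\|X^k-X^*\|\le C\varepsilon_k^\beta$.

If $\beta=1$, the stages have boundedly many iterations, so $\varepsilon_k$ decreases geometrically in $k$. If $\beta<1$, summing the iteration counts gives $k\le C\varepsilon_k^{\beta-1}$. Both rates follow. $\square$

The following iteration bound does not need semialgebraic data.

**Proposition 3.1** *Suppose that Assumption (A) holds, and that either (E1) holds globally and $\gamma=1$, or (E2) holds globally with $\gamma\in(1/2,1]$. Take $\alpha=2\gamma-1$. For each $\delta\in(0,1]$, Algorithm 3.1 produces a $\delta$-stationary iterate within $C\delta^{-2\gamma/(2\gamma-1)}$ iterations. For fixed $r,\gamma,\rho,\varepsilon_0$, the constant $C$ is bounded by a polynomial in $n,\kappa,L,\Gamma$.*

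**Proof.** Lemmas 2.2 and 3.2 now hold with $\varrho=\infty$. The explicit choices in their proofs bound $C_2$ and $1/\bar\varepsilon$ by such a polynomial.

Let $i$ be the first index with $\eta_i\le\eta:=\min\{\bar\varepsilon,(\delta/C_2)^{1/\alpha}\}$. By Lemma 3.2(c), the iterate at the null index of stage $i$ is $\delta$-stationary. By Lemma 3.1, it is reached within $(1+2L\Gamma^2)\eta_i^{-1-\alpha}/(1-\rho)$ iterations. Finally, $\eta_i\ge\min\{\varepsilon_0,\rho\eta\}$ and $(1+\alpha)/\alpha=2\gamma/(2\gamma-1)$. $\square$

## 4 Hardness under weaker error bounds

The exact penalty results of [11, 12] need the bound in (E1) only for $j=r$. One might therefore hope to drop the lower ranks from (E1), or to allow $\gamma=1/2$ in (E2). We show that either change makes the task NP-hard.

**Theorem 4.1** *Consider instances of (1)–(2) with rational data, a given feasible point, a linear $1$-Lipschitz objective, and $\operatorname{tr}X\le n$ on $\Omega$. Unless P = NP, neither of the following tasks can be done in polynomial time.*

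**(a)** *Let $r=2$. Suppose that $\operatorname{dist}(X,\mathcal F)\le3n\,\tau(X)$ on $\Omega$, and that (E2) holds globally with $\gamma=1/2$ and $\kappa=3n$. Find a matrix that is $(1/n)$-stationary or lies within $1/n$ of a stationary point.*

**(b)** *Let $r=1$. Suppose that (E1) holds globally with $\kappa=3n$. Find a matrix within $1/n$ of a Bouligand stationary point.*

**Proof.** One-in-three satisfiability without negations is NP-complete [20, Problem LO4]. Number the variables of a formula $2,\dots,N$. For each clause, let $B$ have a row with ones in column $1$ and in the three columns of the clause, and zeros elsewhere. Up to a global sign, the satisfying assignments are the elements of
$$\Sigma=\{\sigma\in\{\pm1\}^N:B\sigma=0\}.$$

We build instances which, when $\Sigma\ne\emptyset$, satisfy the hypotheses and for which every admissible output reveals an element of $\Sigma$. Running a polynomial-time algorithm with a clock and checking its output would then decide satisfiability. So assume $\Sigma\ne\emptyset$, and let
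$$\mathcal E=\{Z\in\mathbb S^N_+:\ Z_{jj}=1\ \forall j,\ BZ=0\}.$$
Its rank-one elements are the matrices $\sigma\sigma^T$ with $\sigma\in\Sigma$. We claim that

$$\min_{\sigma\in\Sigma}\|Z-\sigma\sigma^T\|\le3N\tau_1(Z)\qquad\forall Z\in\mathcal E. \tag{17}$$

This is clear if $\tau_1(Z)\ge1$, because both matrices have norm at most $N$. Otherwise, let $zz^T$ be a leading spectral component of $Z$, and let $\sigma$ be a sign vector of $z$. Then $Bz=0$, $|z_j|\le1$, and
$$\|z-\sigma\|_1\le\sum_j(1-z_j^2)=\tau_1(Z)<1 .$$
So the integer vector $B\sigma=B(\sigma-z)$ vanishes. Also $\|Z-\sigma\sigma^T\|\le(1+2\sqrt N)\tau_1(Z)$, which proves (17).

(a) Let $n=N+2$ and $f(X)=-X_{12}$, and put
$$\Omega=\left\{\operatorname{Diag}(Y,tZ):\ Y=\begin{pmatrix}1&x\\x&t\end{pmatrix},\ x^2\le t\le1,\ Z\in\mathcal E\right\}.$$
This set has the form (2), since the lower block $D$ is described by $D_{jj}=X_{22}$ and $BD=0$. The matrix with $x=t=0$ is feasible.

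If $t>0$, both blocks are nonzero, so rank at most two forces both to have rank one. Hence
$$\mathcal F=\{X(x,\sigma):=R(x,\sigma)R(x,\sigma)^T:\ |x|\le1,\ \sigma\in\Sigma\},\qquad R(x,\sigma)=\begin{pmatrix}1&0\\x&0\\0&x\sigma\end{pmatrix}.$$

We check the first error bound. Let $X=\operatorname{Diag}(Y,tZ)\in\Omega$. The eigenvalues of $Y$ satisfy
$$1\le y_1\le2,\qquad (t-x^2)/2\le y_2\le t\le t\lambda_1(Z).$$
If the two largest eigenvalues of $X$ both come from $tZ$, then $\tau(X)\ge1$, while $\operatorname{dist}(X,\mathcal F)\le\|X-X(0,\sigma)\|\le n$. Otherwise $\tau(X)=y_2+t\tau_1(Z)$, and (17) gives $\sigma\in\Sigma$ with
$$\|X-X(x,\sigma)\|\le(N+1)(t-x^2)+3Nt\,\tau_1(Z)\le3n\,\tau(X).$$

Next we check (E2). Let $R\in\mathbb R^{n\times2}$, $X=RR^T$ and $\xi=\operatorname{dist}(X,\Omega)$. The projection of $X$ onto $\Omega$ has $\tau\le\sqrt n\,\xi$. So some $X'=R'R'^T\in\mathcal F$ satisfies $\|X-X'\|\le4n^{3/2}\xi$.

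Minimizing over orthogonal $O$ of order two, we obtain
$$\min_O\|R-R'O\|^2=\operatorname{tr}X+\operatorname{tr}X'-2\|X^{1/2}X'^{1/2}\|_*\le\|X^{1/2}-X'^{1/2}\|^2\le\|X-X'\|_* .$$
The last step is the Powers–Størmer inequality [21]. As $\operatorname{rank}(X-X')\le4$, we conclude that $\operatorname{dist}(R,\mathcal M)^2\le8n^{3/2}\xi\le9n^2\xi$.

Finally, let $x<1$. Replacing $x$ by $x+h$, with $h>0$ small, moves any factor $R(x,\sigma)O$ by $h\sqrt{N+1}$ within $\mathcal M$ and lowers $g$ by $h$. So this factor is not $(1/n)$-critical. Along the same path, $\langle I-U,X(x+h,\sigma)\rangle=O(h^2)$ whenever $UX(x,\sigma)=X(x,\sigma)$. So (4) fails as well.

Every admissible output is therefore within $1/n$ of some $X(1,\sigma)$, and the signs of its lower block reveal $\pm\sigma$.

(b) Let $n=N$, $\Omega=\{tZ:0\le t\le1,\ Z\in\mathcal E\}$ and $f(X)=-X_{11}$. The matrix $0$ is feasible. Condition (E1) holds for $j=0$ because $\|X\|\le\operatorname{tr}X$, and for $j=1$ by (17).

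The feasible points are $t\sigma\sigma^T$ with $\sigma\in\Sigma$. If $t<1$, then $\sigma\sigma^T$ is a feasible descent direction. So every Bouligand stationary point has $t=1$, and any admissible output again reveals $\pm\sigma$. $\square$

## 5 Nearest low-rank correlation matrix

Given $H\in\mathbb S^n$, the nearest low-rank correlation matrix problem is (1) with $f(X)=\frac12\|X-H\|^2$ and $\Omega=\{X\succeq0:\operatorname{diag}(X)=e\}$, where $e$ is the vector of ones.

For $\alpha=1$, subproblem (7) projects $(H+X^k)/2$ onto the correlation matrices that satisfy one linear inequality. It thus has the same size as the subproblem in [1]. For this problem all of our hypotheses hold automatically.

**Corollary 5.1** *Let $\Omega$ be the set of correlation matrices, and let $f$ be convex and semialgebraic. Run Algorithm 3.1 with $\alpha=1$ from any feasible point, for example $ee^T$. Then the iterates converge with finite length, at the rate in Theorem 3.2, to a matrix $X^*$. There is a projector $U$ of rank $r$ for which $(X^*,U)$ is a KKT pair. A $\delta$-stationary iterate appears within $O(\delta^{-2})$ iterations.*

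**Proof.** The set $\Omega$ is compact and contains $I$. The set $\mathcal M$ consists of the matrices with unit rows. Each row $R_i$ of a matrix $R$ satisfies $\big|\|R_i\|-1\big|\le\big|\|R_i\|^2-1\big|$. So (E2′) and (E2) hold globally with $\gamma=\kappa=1$. Now apply Theorem 3.1(b), Theorem 3.2 and Proposition 3.1. $\square$

The corollary also covers weighted Frobenius, entrywise $\ell_1$ and spectral norm objectives.

## 6 Conclusion

For problems with a known feasible point and a bounded level set, a modified form of the method of Bi and Pan needs no assumption on its multipliers. Rankwise Lipschitz error bounds, or a Hölder error bound of exponent above $1/2$, give first-order optimality conditions. When they hold throughout the feasible set and the data are semialgebraic, the whole sequence converges for a suitable choice of $\alpha$. Keeping only the top rank, or lowering the exponent to $1/2$, makes approximate stationarity NP-hard.

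Two questions remain open here:

- Under (E1), the constants $T_j$ in Lemma 2.2 grow doubly exponentially in $r$. We do not know whether this dependence is necessary.
- We have counted convex subproblems but have not tested the method numerically. Its practical efficiency, and the best choice of the weight $w$, remain to be studied.
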